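# Day-Ahead Market Power Mitigation with Heterogeneous Generators under Supply Function and Quantity Bidding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A day-ahead market power mitigation (MPM) policy replaces generators' day-ahead offers with default bids built from cost estimates. Loads then lead with quantity bids, and generators follow with linear supply functions in real time. Bansal, Chen, You and Mallada solved this game for generators with identical costs, estimation errors and bids. We remove these three symmetry assumptions. We allow $G\ge3$ generators with arbitrary quadratic cost coefficients and $L$ loads, and we consider pure strategies with nonnegative supply slopes and positive trade in both stages. The factors by which costs are overestimated may differ by a ratio of up to $L+1$. We prove that there is at most one equilibrium and give a necessary and sufficient condition for its existence. For equal or nearly equal loads, the condition is one explicit inequality in the relative errors. For unequal loads, one expensive generator can destroy the equilibrium. When errors are proportional to costs, capping each load's bid at its demand prevents this. With exact estimates and uncapped bids, the equilibrium cost is at most $1+\frac1{4L(L+1)}$ times the optimum, and this bound is asymptotically tight in $L$.

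## I. Introduction

Wholesale electricity is usually settled twice, once on the day before delivery and once in real time. The two prices need not agree, and both generators and loads can gain by moving them. A system-level MPM policy responds by replacing the generators' offers in one stage with default bids.

Bansal et al. [1] showed that applying this policy in real time leaves no Nash equilibrium, whereas applying it day-ahead can produce one. Their day-ahead theorem assumes a common cost, a common estimation error and a common bid. They examine heterogeneous generators by simulation.

With identical generators, the real-time price does not depend on how demand is divided between the stages, so each load solves a convex quadratic program. With heterogeneous generators, that price is an implicit nonlinear function of the division, and a load's payment need not be convex. This paper analyzes the heterogeneous game, for pure strategies with nonnegative slopes and positive trade in both stages.

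The contributions are as follows.

1. For arbitrary costs, and overestimation factors within a ratio $L+1$ of each other, we prove uniqueness and determine exactly when an equilibrium exists (Theorem 3). No bound on market concentration is needed.
2. For errors proportional to costs, we show that the existence threshold of [1] is unchanged, provided the largest load is not too large. A cap on load bids removes this proviso (Theorem 4).
3. For such errors and uncapped bids, we bound prices and social cost uniformly over all cost profiles. We also prove two profit rankings observed numerically in [1] (Theorem 5).
4. We show by example that the condition on load sizes cannot be dropped.

*Related work:* The closest result is [1, Theorem 6], which builds on the unmitigated market of [2]. Heterogeneous costs are treated in [3] and [4, Theorem 7] for a different mechanism, where slopes are fixed and generators bid intercepts; see also [5]. The real-time price in [3], [4] is affine in demand, so the nonconvexity studied here does not arise. The formulation of strategic loads as Cournot players appears in [6], with truthful generators.

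Our real-time existence argument adapts the single-stage analysis of Li, Chen and Dahleh [7]. Reducing a Cournot game to one equation in total quantity is classical [8], and Sherali [9] proved uniqueness for identical leaders with Cournot followers. The main new step here is a curvature estimate for the price set by heterogeneous supply function bidders.

*Paper Organization:* Section II gives the model and Section III the existence and uniqueness results. Section IV studies prices, cost and profits. Sections V–VII contain examples, discussion and conclusions. Proofs are in the appendices.

*Notation:* We write $a^+=\max\{a,0\}$ and $\phi(s)=\frac{1-2s}{1-s}$.

## II. Market Model

We use the day-ahead MPM model of [1].

### A. Social Planner Problem

There are $G\ge3$ generators and $L\ge1$ loads. Generator $j$ has cost coefficient $c_j>0$. Load $l$ has inelastic demand $d_l>0$, and $d=\sum_l d_l$. The efficient cost is

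$$C^\circ=\min\Big\{\sum_j\tfrac{c_j}{2}g_j^2:\ \sum_jg_j=d\Big\}.\tag{1}$$

### B. Two-Stage Market Mechanism

The operator estimates $c_j$ by $c_j+\epsilon_j$, where $\epsilon_j\ge0$. We choose units of power and money so that $d=1$ and $\sum_j(c_j+\epsilon_j)^{-1}=1$. Define the default shares and accuracy ratios

$$\omega_j=\frac1{c_j+\epsilon_j},\qquad \kappa_j=\frac{c_j}{c_j+\epsilon_j}\in(0,1].$$

The ratios $\kappa_j$ do not depend on the units. Errors are *proportional* if all $\kappa_j$ equal a common value $\kappa$. Exact estimates correspond to $\kappa=1$.

*1) Day-Ahead Market:* Load $l$ bids a quantity $d_l^d\in\mathbb R$. With $x=\sum_ld_l^d$, the default bids clear at

$$\lambda^d=x,\qquad g_j^d=\omega_jx.\tag{2}$$

*2) Real-Time Market:* Load $l$ buys the remainder $d_l^r=d_l-d_l^d$, so real-time demand is $y=1-x$. Generator $j$ bids a slope $\theta_j\ge0$, and

$$\lambda^r=\frac{y}{\sum_k\theta_k},\qquad g_j^r=\theta_j\lambda^r.\tag{3}$$

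If all slopes vanish, the price is zero, as in [1].

### C. Participant Behavior

All participants anticipate prices. With $g_j=g_j^d+g_j^r$, generators maximize the profits $\pi_j$ and loads minimize the payments $\rho_l$:

$$\pi_j=\lambda^dg_j^d+\lambda^rg_j^r-\tfrac{c_j}2g_j^2,\qquad \rho_l=\lambda^dd_l^d+\lambda^rd_l^r.\tag{4}$$

### D. Market Equilibrium

Load bids are *admissible* if both stages trade a positive quantity, that is, $0<y<1$. Individual positions may have either sign.

The equilibrium of [1] lies in this range. For $y>1$ the default dispatch is negative. For $y<0$ the generators' game has no equilibrium with nonnegative outputs (Appendix A). At $y\in\{0,1\}$ one stage is empty, and [1] prices it by separate rules that we do not use.

**Definition 1.** A *Nash equilibrium* consists of admissible load bids and generator slopes such that:

1. the slopes form a pure equilibrium of the real-time game;
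2. no load can lower its payment by a unilateral admissible deviation, when the generators respond with the real-time equilibrium for the new bids.

Theorem 2 shows that this response is well defined.

## III. Understanding the Impact of Heterogeneity

We first recall the homogeneous benchmark and then solve the game backward.

### A. Homogeneous Generators

**Theorem 1** ([1, Theorem 6], in our units). *Suppose that generators have equal costs and equal errors and bid symmetrically. A symmetric equilibrium exists if and only if $\kappa\frac{G-1}{G-2}<1+\frac1L$. It is then given by*

$$\lambda^r=\kappa\frac{G-1}{G-2},\qquad\lambda^d=\frac L{L+1}\lambda^r,\qquad d_l^d=\frac{\lambda^r}{L+1}.$$

### B. Real-Time Subgame

Let $s_j=\theta_j/\sum_k\theta_k$ be the real-time share of generator $j$.

**Theorem 2.** *For each $y\in[0,1]$, with $x=1-y$, the system*

$$\sum_js_j=1,\qquad\lambda\phi(s_j)\le c_j(x\omega_j+ys_j),\ \text{ with equality if }s_j>0,\tag{5}$$

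*has exactly one solution with $\lambda>0$ and all $s_j\in[0,\frac12)$. Denote it by $\lambda=P(y)$ and $s_j=s_j(y)$. For $y>0$, the unique real-time equilibrium is $\theta_j=ys_j(y)/P(y)$. The price spread*

$$\Delta(y)=P(y)-(1-y)\tag{6}$$

*is continuous, piecewise smooth and strictly increasing. Wherever it is positive, it is smooth and $\Delta'>0$.*

The proof is in Appendix A.

### C. Nash Equilibrium with Heterogeneous Generators

We assume that

$$\max_j\kappa_j\le(L+1)\min_j\kappa_j.\tag{7}$$

This places no restriction on the costs. It holds for proportional errors of any size, and for arbitrary errors with $\epsilon_j\le Lc_j$.

**Theorem 3.** *Assume (7), and consider the inequality*

$$\sum_{j}\frac{c_j+(L+1)\epsilon_j}{(L+2)c_j+2(L+1)\epsilon_j}>1.\tag{8}$$

*1) If (8) fails, there is no Nash equilibrium.*

*2) If (8) holds, the equation*

$$L\Delta(y)+y\Delta'(y)=1\tag{9}$$

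*has exactly one solution $y^*\in(0,1)$. The only possible Nash equilibrium is*

$$d_l^r=\frac{d_l-\Delta(y^*)}{\Delta'(y^*)},\qquad\theta_j=\frac{y^*s_j(y^*)}{P(y^*)}>0,\qquad\lambda^d=1-y^*,\qquad\lambda^r=P(y^*).\tag{10}$$

*Its prices satisfy $\frac{\min_j\kappa_j}{L+1}<\lambda^r-\lambda^d<\frac1L$.*

*3) The profile (10) is a Nash equilibrium if and only if the smallest and the largest load satisfy*

$$1+d_l^r\,b(y)\ge0\quad\text{for all }y\in(0,1)\setminus\{y^*\},\qquad b(y):=\frac1{y-y^*}-\frac{\Delta'(y^*)}{\Delta(y)-\Delta(y^*)}.\tag{11}$$

*This holds for equal loads, and for all load profiles in a neighborhood of equal loads that depends on the market.*

The proof is in Appendix B. For equal loads, existence thus depends on the generators only through their relative errors $\epsilon_j/c_j$. With exact estimates, (8) reads $G>L+2$, however different the costs are.

**Corollary 1.** *For homogeneous generators with equal errors, and any load sizes, the conclusion of Theorem 1 holds for all equilibria of Definition 1, without assuming symmetric bids.*

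Indeed, (5) then gives $P\equiv\kappa\frac{G-1}{G-2}$. Hence $b\equiv0$, and (8)–(10) reduce to Theorem 1.

### D. Proportional Errors and Bid Caps

With proportional errors, condition (11) becomes an upper bound on load size. Let $d_{\max}=\max_ld_l$ and $\omega_{\max}=\max_j\omega_j$.

**Theorem 4.** *Assume proportional errors. Then $P$ is nondecreasing and concave, and (8) is equivalent to $\kappa\frac{G-1}{G-2}<1+\frac1L$.*

*1) Suppose (8) holds. There is a possibly infinite threshold $\bar d\ge1-(L-1)\Delta(y^*)>\frac1L$, independent of the load sizes, such that a Nash equilibrium exists if and only if $d_{\max}\le\bar d$. If $\omega_{\max}<\frac12$, then*

$$\bar d\ge1-\kappa\,\frac{L-1}{L+1}\,\frac{1-\omega_{\max}}{1-2\omega_{\max}}.$$

*2) Suppose instead that bids are capped, so that $0\le d_l^d\le d_l$. For arbitrary costs and load sizes, a Nash equilibrium exists if and only if*

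$$\kappa\frac{G-1}{G-2}<1+d_{\max},\tag{12}$$

*and it is then unique.*

The proof is in Appendix C. Since $d_{\max}\ge1/L$, condition (8) implies (12).

## IV. Equilibrium Analysis

We now compare the uncapped equilibrium with the homogeneous and competitive benchmarks. Under proportional errors, the competitive price is $\kappa$, the efficient cost is $C^\circ=\kappa/2$, and the competitive profit of generator $j$ is $\pi_j^\circ=\kappa\omega_j/2$.

**Theorem 5.** *Assume proportional errors, and suppose that (10) is a Nash equilibrium.*

*1) The prices satisfy $\lambda^r\ge\kappa\frac{G-1}{G-2}$ and $\frac L{L+1}\lambda^r\le\lambda^d<1$. Both weak inequalities are strict unless all costs are equal.*

*2) With $m=\frac{L+1}{L\kappa}$, the social cost $C$ satisfies*

$$\frac C{C^\circ}\le1+\frac{(m-1)^2}{4m}.$$

*For exact estimates this bound is $1+\frac1{4L(L+1)}$. For every $L\ge4$, some market with exact estimates has an equilibrium with $C/C^\circ\ge1+\frac14\big(\frac1{L+1}-\frac3{L^2}\big)^2$.*

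*3) If $c_j<c_k$, then $\pi_j>\pi_k$ and $\pi_j/\pi_j^\circ<\pi_k/\pi_k^\circ$.*

The proof is in Appendix D. By part 1, cost heterogeneity raises both prices above those of a homogeneous market with the same $G$, $L$, $\kappa$ and competitive price. Part 3 proves the two rankings seen in the simulations of [1, Section V].

A single-stage market with the same supply functions has no bound like that in part 2. Such a market is the case $y=1$ of (5), where every generator serves less than half of demand. Its cost ratio is therefore unbounded as one generator becomes arbitrarily cheap relative to the others.

## V. Numerical Study

Both examples are computed exactly.

*Unequal errors.* Take four generators with arbitrary costs and three equal loads. A generator with relative error $\eta=\epsilon_j/c_j$ contributes $(1+4\eta)/(5+8\eta)$ to (8). If all four have relative error $\eta$, an equilibrium exists exactly when $\eta>1/8$. If only one does and the other estimates are exact, then (7) requires $\eta\le3$. In that range an equilibrium exists exactly when $\eta>5/4$.

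*Loss of equilibrium through entry.* Take exact estimates, two loads and five identical generators. By Corollary 1, an equilibrium exists for all load sizes. Now add a sixth generator whose cost coefficient is $K$ times larger. Condition (8) still holds, and $\Delta(0)=1/4$ for every $K$.

Fix $y>0$ and let $K\to\infty$. The five equal shares are at most $1/5$, so (5) keeps $P(y)$ bounded. It follows from (5) that $s_6\to0$ and $P(y)\to4/3$. By concavity, $P'\to0$ locally uniformly on $(0,1)$. The left side of (9) therefore tends to $3y+\frac23$, and

$$y^*\to\tfrac19,\qquad\Delta(y^*)\to\tfrac49,\qquad d_1^r\to d_1-\tfrac49,\qquad b(0)\to-\tfrac{27}7.$$

If $d_1>19/27$, condition (11) fails near $y=0$ for all large $K$. An entrant with negligible output thus destroys the equilibrium. Under the bid cap, the same market has a unique equilibrium for every $K$, by Theorem 4.

## VI. Discussions

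### A. Limitations of the study

All results concern Definition 1, so they exclude mixed strategies and empty stages. The model has no capacity limits, network constraints or uncertainty. We do not claim that the factor $L+1$ in (7) is the largest possible. Condition (11) is an exact test in one variable, but it is not in closed form. Theorems 4 and 5 require proportional errors.

### B. Implications for policymakers

With exact estimates, day-ahead mitigation keeps any equilibrium close to efficient, even when costs differ greatly. The loss is at most $12.5\%$ with one load and below $1\%$ with five. However, a homogeneous model misses the loss of equilibrium caused by unequal costs and unequal loads together. Under proportional errors, limiting day-ahead purchases to physical demand removes this failure.

## VII. Conclusions

For arbitrary quadratic cost coefficients and errors satisfying (7), the day-ahead MPM game has at most one equilibrium in which both stages trade. It exists exactly when the threshold (8) and the load condition (11) hold. For proportional errors, the equilibrium obeys price and efficiency bounds that do not depend on the spread of costs.

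## Appendix A: Proof of Theorem 2

Throughout, $x=1-y$ and $g_j=x\omega_j+ys_j$.

*1) Best responses.* Let $y\ne0$. If all rivals of $j$ bid zero, its revenue $y^2/\theta_j$ is unbounded at fixed output, so it has no best response. At an equilibrium, therefore, $S=\sum_{k\ne j}\theta_k>0$.

Choosing $\theta_j\ge0$ then amounts to choosing $s_j\in[0,1)$, with price $\lambda=y(1-s_j)/S$. Up to a constant, profit is $y^2s_j(1-s_j)/S-c_jg_j^2/2$. This is strictly concave in $s_j$, with derivative $y(\lambda\phi(s_j)-c_jg_j)$.

For $y\in(0,1]$, the equilibria are thus exactly the solutions of (5). A positive share has $g_j>0$ and hence is below $\frac12$. For $y<0$, optimality requires $\lambda\phi(s_j)\ge c_jg_j$ with $\lambda<0$. Nonnegative outputs would force $s_j\ge\frac12$ for all $j$, which is impossible for $G\ge3$.

*2) Solving (5).* Fix $y\in[0,1]$. For each $\lambda>0$, the $j$th condition has a unique solution $s_j\in[0,\frac12)$, continuous in $(\lambda,y)$. It is positive exactly when $\lambda>\kappa_jx$, and in that range it increases strictly with $\lambda$ from $0$ to $\frac12$. Since $G\ge3$, exactly one $\lambda=P(y)$ makes the shares sum to one, and $P$ is continuous. From now on $\lambda=P(y)$.

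Call $j$ *active* if $s_j>0$. For $y<1$, an active generator satisfies

$$(\lambda/x)\phi(s_j)=\kappa_j+c_j(y/x)s_j.$$

At fixed $\lambda/x$, its share decreases strictly with $y/x$. Hence $P(y)/x$ increases strictly, and the active set grows with $y$. If $\Delta>0$, then $\lambda>x\ge\kappa_jx$, so all generators are active.

*3) Derivatives.* Work on an interval where the active set is constant, and take sums over that set. Define

$$h_j=s_j(1-2s_j),\qquad\psi_j=(1-s_j)(1-2s_j),\qquad\chi_j=1-2s_j(1-s_j)\in[\tfrac12,1-s_j],$$

$$Z_j=g_j+y\psi_j=x\omega_j+y\chi_j,\qquad v_j=\frac{\psi_j}{Z_j},\qquad u_j=\frac{g_j}{Z_j}=1-yv_j,$$

$$V=\sum v_jg_j,\qquad\gamma=\frac1V\sum v_j\omega_j,\qquad\sigma=\frac1V\sum v_js_j.$$

Put $e=P'/\lambda$ and $\delta=\Delta'/\lambda=e+1/\lambda$. Logarithmic differentiation of $\lambda\phi(s_j)=c_jg_j$ in $y$ gives

$$s_j'=v_jX_j,\qquad X_j:=eg_j+\omega_j-s_j,\qquad\sum v_jX_j=0.\tag{A1}$$

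This linear system is nonsingular because $V>0$, so the implicit function theorem gives smoothness. Its coefficients extend continuously to the ends of each interval, with $V,\gamma>0$. One-sided derivatives therefore exist there.

From (A1) we get $e=\sigma-\gamma$, and by definition $x\gamma+y\sigma=1$. Consequently

$$\gamma=1-ye,\qquad\sigma=1+xe,\qquad\gamma g_j=\omega_j-yX_j,\qquad\sigma g_j=s_j+xX_j,\tag{A2}$$

$$y\Delta'=1+\Delta-\lambda\gamma.\tag{A3}$$

The equation $\lambda\phi(s_j)=c_jg_j$ also gives

$$\frac1{v_j}=y+\frac{\lambda}{c_j(1-s_j)^2}.\tag{A4}$$

*4) Monotonicity.* The function $s(1-2s)$ is concave, vanishes at $0$ and $\frac12$, and is symmetric about $\frac14$. The vector $(s_k)_{k\ne j}$ is majorized by $(\frac12,\frac12-s_j,0,\dots,0)$. Hence

$$\sum_{k\ne j}h_k\ge h_j\quad\text{for every }j.\tag{A5}$$

Let $n_j=\delta g_j-X_j=g_j/\lambda+s_j-\omega_j$. Since $g_j/\lambda=\phi(s_j)\omega_j/\kappa_j\ge\phi(s_j)\omega_j$,

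$$n_j\ge\frac{s_j(1-s_j-\omega_j)}{1-s_j}.\tag{A6}$$

The number $1-s_j-\omega_j$ strictly exceeds both $(1-s_j)(1-2\omega_j)$ and $s_j(1-2\omega_j)$. If $\omega_j\le\frac12$, then $Z_j\le1-s_j$. Otherwise $Z_j\ge s_j$. In both cases $1-s_j-\omega_j>Z_j(1-2\omega_j)$, so

$$v_jn_j>(1-2\omega_j)h_j.\tag{A7}$$

By (A1) and (A5),

$$\delta V=\sum v_jn_j>\sum h_j-2\max_jh_j\ge0.$$

Thus $\Delta'>0$ on each piece, and $\Delta$ is strictly increasing. ∎

## Appendix B: Proof of Theorem 3

Let $H=L\Delta+y\Delta'-1$. By (A3),

$$H=(L+1)\Delta-\lambda\gamma.\tag{B1}$$

In particular, $H$ and its one-sided limits are negative wherever $\Delta\le0$. We first show that $H$ crosses zero only upward.

*1) A curvature estimate.* Let $0<y<1$, and suppose all generators are active. Differentiating $\lambda\phi(s_j)=c_jg_j$ twice gives

$$s_j''=v_jg_j\frac{P''}\lambda-2(v_j+eu_j)s_j'-\frac{2u_j(s_j')^2}{1-s_j}.$$

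Sum over $j$, using $\sum s_j'=\sum s_j''=0$ and $y(v_j+eu_j)=1-\gamma u_j$. This yields

$$\frac{yVP''}{2\lambda}=-\gamma\sum u_js_j'+y\sum\frac{u_j(s_j')^2}{1-s_j}\ \ge\ -\gamma\sum u_jv_jX_j.\tag{B2}$$

For $0\le\beta\le\gamma$, define $T_j=v_j(\delta g_j-\beta u_jX_j)$ and $T(\beta)=\sum T_j$. Call a generator *exceptional* if $\omega_j>\frac12$ and $X_j>0$. There is at most one. When it exists, we label it $1$, drop its subscript, and put $w=1-\omega$ and $\nu=2\omega-1$.

**Lemma 1.** *If no generator is exceptional, or if the exceptional generator satisfies $\delta g\ge\nu s$, then $T(\beta)>0$.*

*Proof.* Since $g_j\ge ys_j$, we have $u_j\ge s_j/\chi_j\ge s_j/(1-s_j)$. Thus $v_jg_j=u_j\psi_j\ge h_j$, and

$$X_j\le0\quad\Longrightarrow\quad T_j\ge\delta h_j>0.\tag{B3}$$

If $X_j>0$ and $\omega_j\le\frac12$, then (A2) gives $\gamma g_j<\omega_j\le Z_j$. So $\beta u_j<1$, and (A7) gives

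$$T_j\ge v_jn_j>(1-2\omega_j)h_j\ge0.$$

This settles the case with no exceptional generator.

In the other case, $1-2\omega_j\ge\nu$ for $j\ne1$. The two bounds above, together with (A5) and $g\ge s$, give

$$\sum_{j\ne1}T_j\ge\min\{\delta,\nu\}\,h\ge\frac{\nu sh}g.\tag{B4}$$

For the exceptional generator, (A2) and $\omega-Z=y(\omega-\chi)$ give

$$-T_1/v\le\gamma uX-\delta g=-n+\frac yZX(\omega-\chi-X).$$

Put $a=\nu s$. Since $4s(1-s)\le1$, we have $\omega-\chi=2s(1-s)-w\le2(1-s)a$. By hypothesis, $a-X\le n$. Therefore

$$X(\omega-\chi-X)\le(1-2s)a^2+2sa(a-X)-(X-a)^2\le(1-2s)a^2+2san.$$

We have $0\le2ysa/Z\le1$, because $Z\ge\frac12$. Also, (A6) and $s-w\le\nu s$ give $-n\le\nu s^2/(1-s)$. Hence

$$-T_1\le v\Big[\frac{\nu s^2}{1-s}+\frac{y\nu^2sh}Z\Big]\le\frac{\nu sh}Z(1+yv)=\frac{\nu sh}g\,u(2-u)<\frac{\nu sh}g.$$

Together with (B4), this proves the lemma. ∎

**Lemma 2.** *Under (7), $H'>0$ at every zero of $H$ in $(0,1)$.*

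*Proof.* At a zero, (B1) gives $\Delta>0$, so all generators are active. Since $\Delta'>0$, we also have $\Delta<1/L$. Put $D=\Delta/\lambda$. Then $\gamma=(L+1)D\ge2D$, and (B2) gives

$$H'=(L+1)\Delta'+yP''\ge\frac{(L+1)\lambda}V\,T(2D).$$

By Lemma 1, it remains to consider an exceptional generator with $\delta g<\nu s$.

From (A2), $\sigma-x\delta=D$, and so

$$DX_j=\delta s_j-\sigma n_j.\tag{B5}$$

Since $\sigma g=s+xX>s$, we have $\delta<\nu\sigma$. For $j\ne1$, (A6) gives $n_j\ge(1-2\omega_j)s_j\ge\nu s_j$. Thus (B5) shows that $X_j<0$ for all $j\ne1$.

*Case $n\ge0$.* By (B5), $DX\le\delta s$. Note that $vg=uvZ$ and $h=\frac s{1-s}vZ$. Using (B3), (A5) and $u<1$,

$$T(2D)\ge\delta(vg+h-2suv)>\delta uv\Big(\frac Z{1-s}-2s\Big)\ge0.$$

The last step holds because $Z\ge\frac12\ge2s(1-s)$.

*Case $n<0$.* We show that this case cannot occur. By (A6), $\omega>1-s$. The identity $\lambda n=(1+\Delta)s-\Delta\omega$ and the bound $\Delta<1/L$ give $s<\omega/(L+1)$. For $j\ne1$, assumption (7) now gives

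$$\frac{c_1}{c_j}=\frac{\kappa_1\omega_j}{\kappa_j\omega}\le\frac{(L+1)w}\omega<\frac ws.$$

Let $\tau=\max\{1,4w(1-s)^2/s\}$. By (A4) and $s_j<\frac12$, we have $v_j\ge v/\tau$. Since $\sum_jX_j=e$,

$$vX=\sum_{j\ne1}v_j(-X_j)\ge\frac v\tau(X-e),\qquad\text{so}\qquad e\ge-(\tau-1)X.$$

Also, $X=\delta g-n<\nu s/(1-s)$. Finally, $\gamma\ge2D$ reads $1-ye\ge2(1+xe-x\delta)$, that is,

$$2x\delta\ge1+(1+x)e.$$

If $e\ge0$, then $\delta g\ge x\delta\omega\ge\omega/2>\nu s$, a contradiction. If $e<0$, then $\tau>1$, and

$$x\delta\ge\tfrac12+e\ge\tfrac12-4w\nu(1-s)+\frac{\nu s}{1-s}\ge\frac{\nu s}{1-s}.$$

Here we used $4w\nu=4w(1-2w)\le\frac12$. Since $\omega>1-s$, we again get the contradiction $\delta g\ge x\delta\omega>\nu s$. ∎

*2) The endpoints.* At $y=0$ and a trial price $\lambda>1$, the $j$th condition in (5) gives $s_j=(\lambda-\kappa_j)/(2\lambda-\kappa_j)$. For $\lambda=1+1/L$, this is the $j$th term of (8). Therefore (8) is equivalent to $\Delta(0)<1/L$.

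At $y=1$, (B1) gives $H(1)=\lambda(L+1-\gamma)$. Let $\omega_j^\circ=c_j^{-1}/\sum_kc_k^{-1}$. By (7), $\omega_j\le(L+1)\omega_j^\circ$. This is strict for some $j$, since both vectors sum to one.

By (5), $s_j/\omega_j^\circ$ is proportional to $\phi(s_j)$. Both this ratio and $v_j=\psi_j/(\psi_j+s_j)$ decrease with $s_j$. Chebyshev's sum inequality with weights $\omega_j^\circ$ gives $\sum v_js_j\ge\sum v_j\omega_j^\circ$. Hence $\gamma<L+1$, and $H(1)>0$.

*3) The zeros of $H$.* If (8) fails, then $\Delta>1/L$ and $H>0$ on $(0,1]$.

If (8) holds, write $\{y\in(0,1]:\Delta(y)>0\}=(y_0,1]$. Then $H$ is negative just to the right of $y_0$. This follows from (B1) if $\Delta(y_0)=0$. Otherwise $y_0=0$ and $H(0^+)=L\Delta(0)-1<0$.

By Lemma 2 and $H(1)>0$, the function $H$ has exactly one zero $y^*$. It is negative before $y^*$ and positive after it.

*4) Necessity.* The payment of load $l$ is $\rho_l=d_l(1-y)+d_l^r\Delta(y)$. Its derivative in $d_l^r$ is

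$$\Delta(y)+d_l^r\Delta'(y)-d_l.\tag{B6}$$

At an equilibrium, all right derivatives are nonnegative. Their sum is $H(y^+)$, so $\Delta(y)>0$ by (B1). Then $\Delta$ is smooth near $y$, and every derivative (B6) vanishes. This gives $H(y)=0$ and (10).

We already know that $\Delta(y^*)<1/L$. Moreover, $\kappa_jg_j=\lambda\phi(s_j)\omega_j<\lambda\omega_j$, so $(L+1)\Delta(y^*)=\lambda\gamma>\min_j\kappa_j$. Parts 1 and 2 follow.

*5) Sufficiency.* By (9), the purchases in (10) sum to $y^*$. If load $l$ deviates so that real-time demand becomes $y$, substitution of $d_l=\Delta(y^*)+d_l^r\Delta'(y^*)$ shows that its payment changes by

$$(y-y^*)\big(\Delta(y)-\Delta(y^*)\big)\big(1+d_l^r\,b(y)\big).\tag{B7}$$

The product of the first two factors is positive, and the third is affine in $d_l$. This proves the criterion (11).

For equal loads, $d_l^r=y^*/L$. Apart from finitely many points, the derivative of the deviating load's payment is

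$$\frac{H(y)}L+\Big(1-\frac1L\Big)(y-y^*)\Delta'(y),$$

which has the sign of $y-y^*$. Hence $1+(y^*/L)b>0$ on $[0,1]\setminus\{y^*\}$.

The function $b$ extends continuously to $y^*$, with value $\Delta''/(2\Delta')$. The inequality is strict there too, because $2L\Delta'+y^*\Delta''\ge H'(y^*)>0$. By compactness of $[0,1]$, condition (11) holds for all $d_l$ sufficiently close to $1/L$. ∎

## Appendix C: Proof of Theorem 4

*1) Monotonicity of $P$.* All generators share the activity threshold $\kappa x$, so all are active for every $y$. At $y=0$ their shares are equal, which gives $P(0)=\kappa\frac{G-1}{G-2}$ and the stated form of (8).

For $0<y<1$, put $z_j=ys_j/\omega_j$. Then (5) reads

$$\lambda\phi(s_j)=\kappa x+c_jys_j=\kappa(x+z_j).\tag{C1}$$

A more expensive generator therefore has strictly smaller $s_j$ and strictly larger $z_j$. By (A4), it also has strictly larger $v_j$. Chebyshev's sum inequality gives

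$$eV=\sum\omega_jv_j(s_j/\omega_j-1)\ge0.$$

Thus $P'\ge0$, strictly unless all costs are equal.

*2) Concavity of $P$.* Put $\alpha=1-\kappa x/\lambda\in(0,1)$, and define

$$q(s)=\alpha(1-s)^2+s^2,\qquad U(s)=s/q(s).$$

By (C1), $ys_j/g_j=1-(1-\alpha)/\phi(s_j)>0$. It follows that $u_j=U(s_j)$ and $(1+\alpha)s_j<\alpha$.

The number $\gamma$ is a weighted mean of the ratios $\omega_j/g_j=\kappa/(\lambda\phi(s_j))$. Hence $\lambda\gamma=\kappa/\phi(t)$ for some $t\in[\min_js_j,\max_js_j]$. By (A1) and (A2),

$$ys_j'=v_j(\omega_j-\gamma g_j)=\gamma u_j(1-s_j)\frac{s_j-t}{1-t}.$$

Substitute this into the equality in (B2) and use $\sum s_j'=0$:

$$\frac{yVP''}{2\lambda}=-\gamma\sum s_j'\Big[U(s_j)-U(t)-u_j^2\frac{s_j-t}{1-t}\Big].$$

We have $\alpha-(1+\alpha)s_jt\ge\alpha(1-t)$. Since $t<\alpha(1-t)$, we also have $q(t)\le\alpha(1+\alpha)(1-t)^2$. For $s_j\ne t$, therefore,

$$\frac{U(s_j)-U(t)}{s_j-t}=\frac{\alpha-(1+\alpha)s_jt}{q(s_j)q(t)}\ge\frac{u_j}{(1+\alpha)s_j(1-t)}\ge\frac{u_j^2}{1-t}.$$

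Since $s_j'$ has the sign of $s_j-t$, every term in the last sum is nonnegative. Hence $P''\le0$.

*3) Convexity of $y\Delta$ where $\Delta\le1$.* In this range $\delta\ge1/\lambda\ge1/(1+x)$. An exceptional generator has $\omega\ge2\nu s$, so $g=x\omega+ys\ge(1+x)\nu s$. Lemma 1 therefore applies, and (B2) gives

$$(y\Delta)''\ge\frac{2\lambda}VT(\gamma)>0\qquad\text{whenever }\Delta\le1.\tag{C2}$$

*4) Uncapped bids.* Concavity of $\Delta$ gives $b\le0$. Condition (11) is then equivalent to

$$d_{\max}\le\bar d:=\Delta(y^*)+\frac{\Delta'(y^*)}{\sup|b|}.$$

Let $\tilde d=\Delta(y^*)+y^*\Delta'(y^*)=1-(L-1)\Delta(y^*)\le1$. The derivative of $y\Delta(y)-\tilde dy$ vanishes at $y^*$. It is increasing where $\Delta\le1$, by (C2), and positive where $\Delta>1$. So $y^*$ minimizes this function.

By (B7), with $y^*$ in place of $d_l^r$, this says that $1+y^*b\ge0$. Hence $\bar d\ge\tilde d$. For $L\ge2$, the bound $\Delta(y^*)<1/L$ gives $\tilde d>1/L$. For $L=1$ we have $\tilde d=1=1/L$, so the strict inequality in part 1 must be read as an equality in that case. The equilibrium then exists, since $d_{\max}=1$.

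The cheapest generator has the largest share and the smallest ratio $s_j/\omega_j$. That ratio is at most one, so $t\le\omega_{\max}$. If $\omega_{\max}<\frac12$, then

$$(L+1)\Delta(y^*)=\frac{\kappa}{\phi(t)}\le\frac{\kappa}{\phi(\omega_{\max})},$$

which gives the explicit bound on $\bar d$.

*5) Capped bids.* Now $0\le d_l^r\le\min\{d_l,y\}$. Where $\Delta\le1$, the marginal payment (B6) has derivative

$$2\Delta'+d_l^r\Delta''\ge(y\Delta)''>0.$$

Where $\Delta>1$, the marginal payment is positive. The first-order conditions are therefore necessary and sufficient:

$$d_l^r=\min\Big\{d_l,\frac{(d_l-\Delta)^+}{\Delta'}\Big\}.$$

If $\Delta\le0$, then $y\Delta'<1$ by (A3). These conditions would give $d_l^r>yd_l$ for all $l$, contradicting $\sum_ld_l^r=y$. So $\Delta>0$, and $\Delta'\ge1$ makes the upper bound $d_l$ slack.

Define

$$F(y)=y\Delta'(y)-\sum_l(d_l-\Delta(y))^+.$$

Since $F<0$ where $\Delta\le0$, the equilibria correspond exactly to the zeros of $F$ in $(0,1)$.

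Where $\Delta\ge d_{\max}$, we have $F>0$. Where $\Delta<d_{\max}$, label a largest load $1$ and write

$$F=(y\Delta)'-d_1-\sum_{l\ne1}(d_l-\Delta)^+.$$

This is strictly increasing, by (C2). Finally, $F(1)>0$, because $\Delta'(1)\ge1$ and $\Delta(1)>0$, while $F(0^+)=-\sum_l(d_l-\Delta(0))^+$.

Thus $F$ has a zero in $(0,1)$ exactly when $\Delta(0)<d_{\max}$, which is (12). The zero is unique. ∎

## Appendix D: Proof of Theorem 5

All quantities are evaluated at $y=y^*$.

*1) Prices.* By Appendix C, $\lambda^r\ge P(0)$ and $\Delta'\ge1$, both strictly unless costs are equal. Equation (9) gives $L(\lambda^r-\lambda^d)\le1-y=\lambda^d<1$. This proves part 1.

*2) Social cost.* We have $g_j=\omega_j(x+z_j)$ and $\sum\omega_jz_j=y$. Hence

$$\frac C{C^\circ}-1=\sum\omega_jz_j^2-y^2.\tag{D1}$$

By (C1) and part 1, $0<z_j<\lambda/\kappa-x\le(m-1)x$. As in the usual proof of the Kantorovich inequality,

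$$\frac C{C^\circ}-1\le(m-1)xy-y^2=y(m-1-my)\le\frac{(m-1)^2}{4m}.$$

For the lower bound, take exact estimates and $L\ge4$ equal loads. Let $\omega_1=\frac12$, and add $N=4L^2$ generators with default shares $1/(2N)$. An equilibrium exists by Theorem 3. It satisfies

$$1<\lambda<2,\qquad\frac1{L+1}<\Delta<\frac1L,\qquad0<z_j=\Delta-\frac{\lambda s_j}{1-s_j}.$$

These relations give $y<1/L$ and $s_1<1/L$, so $z_1=2ys_1<2/L^2$. The other shares are equal and below $1/N$, so $z_2>\frac1{L+1}-\frac1{L^2}$. The right side of (D1) equals $(z_2-z_1)^2/4$, which gives the claimed bound.

*3) Profits.* From (4),

$$\frac{\pi_j}{\omega_j}=x^2+\lambda z_j-\frac\kappa2(x+z_j)^2.$$

The right side increases strictly with $z_j$ while $\kappa(x+z_j)<\lambda$, and every generator lies in this range by (C1). A more expensive generator has larger $z_j$, and hence larger $\pi_j/\pi_j^\circ$.

The same profit can be written as

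$$\pi_j=\omega_jx^2\Big(1-\frac\kappa2\Big)+ys_j\Big(\lambda-\kappa x-\frac\kappa2z_j\Big).$$

The quantities $\omega_j$, $s_j$ and $\lambda-\kappa x-\kappa z_j/2$ are positive, and each is strictly smaller for a more expensive generator. Its profit is therefore strictly smaller. ∎
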